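\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\O}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf On the optimality of the RANSAC bound for the minimization of saturated loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the time needed to fit a linear model to data with outliers when exact optimality is not required. With $d$ parameters and a fraction $\alpha$ of inliers, RANSAC draws about $\alpha^{-d}$ samples. We prove that, under the Strong Exponential Time Hypothesis, no algorithm has a running time with a smaller exponent, in any fixed dimension $d\geq2$. This holds even if the inliers are noiseless and in general position, and even if the algorithm only has to reach an arbitrarily small constant fraction of the best consensus. Random sampling attains the exponent for saturated losses and arbitrary noise. We also show that deciding whether any model fits $d+1$ of $N$ points takes time $N^{(1-o(1))d}$ for large fixed $d$. Both lower bounds extend to subspace estimation. The main tool is a proof system for $k$-SAT in which a satisfying assignment, completed by a sublinear number of bits, is verified with a sublinear number of queries.
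\end{abstract}

\section{Introduction}
\label{sec:intro}

A common protection against outliers is to saturate the loss, so that each point has a bounded effect on the fit. The price is a nonconvex optimization problem. For $N$ points in a fixed dimension $d$, \citet{Lauer18} showed how to solve it exactly in polynomial time, for instance in $\O(N^{d+1})$ operations for regression with the saturated squared loss. Because of this exponent, he also proposed approximate variants based on random sampling and compared them experimentally with RANSAC \citep{Fischler81}. Sampling has its own exponent, however. If a fraction $\alpha$ of the points are inliers, about $\alpha^{-d}$ draws are needed to see $d$ inliers together. The question is whether this bound reflects a weakness of sampling or the difficulty of the problem.

Known hardness results do not answer it. Maximizing the number of inliers is hard, even approximately, when $d$ is part of the input \citep{Amaldi95,Guruswami09,Chin18}, but this does not identify the exponent in a given dimension. Lower bounds of order $N^d$ for exact fitting and classification \citep{Erickson06,Munteanu26} rest on the conjecture that this much time is needed to detect $d+1$ points on a hyperplane. That conjecture is proved for algorithms restricted to sidedness queries \citep{Erickson95}, while the reduction from $(d+1)$-SUM \citep{Erickson99} only supports an exponent of about $d/2$. In the plane, exact line fitting has recently been related to the detection of arithmetic progressions \citep{Fischer26,Collinear26}. To our knowledge, none of these results excludes an algorithm that is much faster than RANSAC and finds, say, half of the optimal number of inliers.

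We exclude such algorithms under the Strong Exponential Time Hypothesis (SETH). Theorem~\ref{thm:approx} states that, for every $d\geq2$ and $\gamma\in(0,1)$, time $\O(N^{d-\gamma})$ is not enough to approximate the best consensus within a factor $\exp((\log N)^c)$, where $c>0$ depends on $d$ and $\gamma$. In particular, time $\O(N+\alpha^{-(d-\gamma)})$ is not enough. The hard instances have noiseless inliers in general position, which is the setting in which the RANSAC bound is derived. Theorem~\ref{thm:detect} treats the weakest question one can ask, namely whether some model fits more than the $d$ points obtained by interpolation. It gives the exponent $(1-o(1))d$ as $d$ grows. This derives from SETH an asymptotic form of the conjecture above, in the version where vertical hyperplanes do not count.

The obstacle to Theorem~\ref{thm:approx} is that an approximation gap usually comes from a probabilistically checkable proof, whereas the exponent $d$ is lost if the proof is longer than the witness by a constant factor. We construct a proof for $k$-SAT on $n$ variables that has length $n+o(n)$ and is checked with $o(n)$ queries. It is in the spirit of the proofs of proximity of \citet{Gur18}. Lengths close to that of the witness were obtained with interaction by \citet{RonZewi20}. The enumeration of a short advice string comes from \citet{Abboud17}. Our use of tensor codes and long symbols is related to \citet{Meir13} and \citet{Guruswami24}, and verification through one inner product to \citet{Bitansky24}. Theorem~\ref{thm:detect} uses the Chinese remainder packing of \citet{Chen20}, which \citet{Saha26} recently sharpened by number-theoretic means for inner products. Lemma~\ref{lem:pack} is a statement of the same kind for products of higher degree.

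\paragraph{Notation} Bold letters denote vectors and matrices, $[m]=\{1,\dots,m\}$, and $\g e_j$ is the $j$th unit vector. Constants in $\O(\cdot)$ may depend on $d$ and on the other fixed parameters.

\paragraph{Paper organization} Section~\ref{sec:pb} defines the problems. Sections~\ref{sec:approx} and~\ref{sec:detect} prove the two lower bounds for regression, and Section~\ref{sec:subspace} transfers them to subspaces. Section~\ref{sec:random} gives the matching upper bound and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem formulation}
\label{sec:pb}

For a threshold $\epsilon>0$, the saturated losses are $\ell_{0,\epsilon}(e)=\mathbf 1_{|e|>\epsilon}$ and $\ell_{p,\epsilon}(e)=\min(|e|,\epsilon)^p$ for $p\in\{1,2\}$. All results hold for each of these three values of $p$.

\subsection{Robust regression}

Given data $(\g x_i,y_i)\in\R^d\times\R$, $i\in[N]$, the \emph{score} of a model $\g w\in\R^d$ is
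\begin{equation}\label{eq:score}
S(\g w)=\sum_{i=1}^N\left(1-\epsilon^{-p}\,\ell_{p,\epsilon}(y_i-\g w^T\g x_i)\right).
\end{equation}
Maximizing $S$ is the same as minimizing the total loss. For $p=0$, the score counts the inliers. For $p>0$, it discounts them according to their error. We write $S^*$ for its maximum and call $\alpha=S^*/N$ the inlier fraction.

\begin{problem}[Approximate regression with ratio $F$]\label{pb:approx}
Given the data and $\epsilon$, find $\g w$ such that $S(\g w)\geq S^*/F$.
\end{problem}

We say that $\g w$ \emph{fits} a point if $y_i=\g w^T\g x_i$. Let $C(\g w)$ be the number of points that it fits and $C^*$ the maximum of $C$. The following condition describes the most favorable case for RANSAC.

\begin{assumption}\label{ass:clean}
Some model fits $S^*\geq d$ points, and any $d$ of these have linearly independent regression vectors.
\end{assumption}

Under Assumption~\ref{ass:clean}, interpolating $d$ random points gives an optimal model with probability at least $\binom{\alpha N}{d}/\binom Nd=\Theta(\alpha^d)$.

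\begin{problem}[Nontrivial consensus]\label{pb:detect}
Given the data, decide whether $C^*\geq d+1$.
\end{problem}

For small thresholds, scores reduce to exact fits.

\begin{lemma}\label{lem:threshold}
If the data are integers of absolute value at most $U\geq1$ and $\epsilon<1/((d+1)!\,U^d)$, then $S^*=C^*$.
\end{lemma}
\begin{proof}
Clearly $S^*\geq C^*$. Conversely, fix $\g w$ and consider the points with error at most $\epsilon$. There are at least $S(\g w)$ of them, so it suffices to show that one model fits them all. Otherwise, their equations contain a minimal inconsistent subsystem, which has at most $d+1$ members. By Cramer's rule, there are integers $|\lambda_i|\leq d!\,U^d$ indexed by this subsystem with $\sum\lambda_i\g x_i=\g0$ and $\sum\lambda_iy_i\neq0$. Then $1\leq|\sum\lambda_i(y_i-\g w^T\g x_i)|\leq(d+1)!\,U^d\epsilon$, a contradiction.
\end{proof}

\subsection{Robust subspace estimation}

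Here the data are points $\g z_i$ in a space of dimension larger than $d_s$, and a model is a linear subspace of dimension $d_s$. Its score is given by~\eqref{eq:score}, with the Euclidean distance from $\g z_i$ to the subspace as the error. A minimal sample has $d_s$ points, so the RANSAC bound is $\alpha^{-d_s}$.

\subsection{Complexity hypothesis}

Algorithms run on a word RAM, may be randomized, and must succeed with probability at least $2/3$. Input numbers are rationals with $\O(\log N)$ bits. We use the hypothesis of \citet{Impagliazzo01a} in its randomized form.

\begin{hypothesis}[SETH]
For every $\delta>0$, there is a $k$ such that the satisfiability of $k$-CNF formulas with $n$ variables cannot be decided in time $\O(2^{(1-\delta)n})$.
\end{hypothesis}

By the sparsification lemma \citep{Impagliazzo01b}, SETH implies the same statement for formulas in which each variable occurs in at most $\Delta$ clauses, where $k$ and $\Delta$ depend only on $\delta$. We assume that clauses are distinct and nonempty, that no clause repeats a variable, and that $n$ is large.

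\section{Approximation below the RANSAC bound}
\label{sec:approx}

We will store an assignment of $n$ variables in the $d$ parameters of a model, with about $n/d$ bits in each. A regression vector will extract a few bits of the assignment, and the data set will list the outputs for which these bits pass a test. For this to create a gap, almost all tests must fail when the formula is unsatisfiable, even on an assignment that violates a single clause. We first construct such tests.

\subsection{Verifying an assignment with short advice}

\begin{proposition}\label{prop:pcp}
For every $k\geq2$, there are $\kappa\in(0,1)$ and a polynomial-time verifier as follows. It receives a $k$-CNF formula $\varphi$ on $n$ variables, an advice string of at most $n^{1-\kappa}$ bits, and a seed $\rho$ drawn uniformly from a set of size at most $2^{n^{1-\kappa}}$. It reads a string $\g z\in\{0,1\}^n$ on a set $\Omega_\rho$ of at most $n^{1-\kappa}$ positions, determined by the seed.
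\begin{itemize}
\item[i)] If $\g z$ satisfies $\varphi$, then some advice makes the verifier accept for every seed.
\item[ii)] If $\varphi$ is unsatisfiable, then for every $\g z$ and every advice it accepts with probability at most $\exp(-n^\kappa)$.
\end{itemize}
\end{proposition}

\begin{proof}
Set
\[
D=2k,\quad \kappa=\frac1{8D(D+2)},\quad s=\lceil n^{2\kappa}\rceil,\quad K=s^{D+2},\quad L=s\lceil n/(Ks)\rceil .
\]
Then $K^{2D}=\O(\sqrt n)$ and $n\leq KL=\O(n)$. Arrange $\g z$, padded with zeros, in a $K\times L$ matrix $\g Z$ with rows $\g Z_1,\dots,\g Z_K$.

\emph{Arithmetization.} For a clause, take the product of $1-z_v$ over its positive literals and of $z_v$ over its negative ones. Let $\Phi$ be the sum of the squares of these products, plus $\sum_{v=1}^nz_v^2(1-z_v)^2$. This polynomial has degree at most $D$ and integer coefficients of size $n^{\O(1)}$. It vanishes on satisfying assignments. If $\varphi$ is unsatisfiable, it is positive at every \emph{real} point.

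Order the factors of each monomial and group the monomials by the sequence of rows in which their factors lie. This gives
\[
\Phi(\g Z)=\Phi(\g0)+\sum_{j=1}^D\ \sum_{\tau\in[K]^j}\Phi_\tau(\g Z_{\tau_1},\dots,\g Z_{\tau_j}),
\]
where $\Phi_\tau$ is a multilinear form on $(\R^L)^j$. We evaluate each form on \emph{all} sequences of rows, and not only on the one for which it is intended:
\[
\g M_\tau(\g Z)[i_1,\dots,i_j]=\Phi_\tau(\g Z_{i_1},\dots,\g Z_{i_j}),\qquad(i_1,\dots,i_j)\in[K]^j .
\]
These tensors have $\O(K^{2D})$ entries in total.

\emph{Codes.} For $m\in\{K,L\}$, take an $(m/s)\times m$ Cauchy matrix modulo a prime in $(2m,4m]$ and lift its entries to integers in $[0,4m)$. All its square submatrices are nonsingular modulo the prime, hence over $\R$. Placing the identity on top gives a matrix with $m(1+1/s)$ rows, any $m$ of which are independent. Call it $\g G$ for $m=K$ and $\g H$ for $m=L$. In a nonzero vector of its range, more than a fraction $1/(s+1)$ of the entries are nonzero. Applying this along each axis, we see that $\g G^{\otimes j}$ maps a nonzero tensor to one in which at least a fraction $(s+1)^{-j}$ of the entries are nonzero. By multilinearity, every real matrix $\g Z$ satisfies
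\begin{equation}\label{eq:tensor}
\big(\g G^{\otimes j}\g M_\tau(\g Z)\big)[i_1,\dots,i_j]=\Phi_\tau\big((\g G\g Z)_{i_1},\dots,(\g G\g Z)_{i_j}\big).
\end{equation}

\emph{Verifier.} The advice contains tensors $\g M_\tau$, meant to be $\g M_\tau(\g Z)$. It also contains entries that complete $\g Z$, as a top left block, to a matrix $\g A$ meant to be $\g G\g Z\g H^T$. All entries are integers with $\O(\log n)$ bits. The verifier first checks that
\begin{equation}\label{eq:diag}
\Phi(\g0)+\sum_\tau\g M_\tau[\tau]=0 .
\end{equation}
It then performs $Q=s(s+1)^D$ independent rounds of the following tests.
\begin{itemize}
\item[(a)] Draw a column of $\g A$ and check that it is in the range of $\g G$.
\item[(b)] Draw $D$ independent row indexes $i_1,\dots,i_D$ and check that these rows of $\g A$ are in the range of $\g H$.
\item[(c)] For all $j\leq D$ and $\tau\in[K]^j$, check that $\Phi_\tau$, applied to the first $L$ entries of the rows $i_1,\dots,i_j$, equals $(\g G^{\otimes j}\g M_\tau)[i_1,\dots,i_j]$.
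\end{itemize}
The advice has $\O((n/s+\sqrt n)\log n)$ bits and the seed has $\O(Q\log n)$ bits. At most $Q(K+DL)=\O(n/s)$ positions of $\g z$ are read. All three quantities are below $n^{1-\kappa}$. Part i) follows from~\eqref{eq:tensor}.

\emph{Part ii).} Let $\varphi$ be unsatisfiable and assume that~\eqref{eq:diag} holds. If fewer than $L$ columns of $\g A$ are in the range of $\g G$, test (a) rejects with probability at least $1/(s+1)$.

Otherwise, fix $L$ such columns. Let $\hat{\g A}$ be the unique matrix that agrees with $\g A$ on them and whose rows are in the range of $\g H$. Every column of $\hat{\g A}$ is a linear combination of the fixed ones. Hence its first $L$ columns equal $\g G\hat{\g Z}$ for some real matrix $\hat{\g Z}$. Moreover, a row of $\g A$ that passes (b) equals the corresponding row of $\hat{\g A}$, since the two agree in $L$ positions.

Since $\Phi(\hat{\g Z})>0$, \eqref{eq:diag} implies $\g M_\tau\neq\g M_\tau(\hat{\g Z})$ for some $\tau$, say of length $j$. With probability at least $(s+1)^{-j}$, their images under $\g G^{\otimes j}$ differ at $(i_1,\dots,i_j)$. In that event, either one of these rows fails (b), or (c) fails by~\eqref{eq:tensor} applied to $\hat{\g Z}$.

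Thus, each round rejects with probability at least $(s+1)^{-D}$. The verifier accepts with probability at most $e^{-s}\leq\exp(-n^\kappa)$.
\end{proof}

\subsection{From the verifier to a data set}

\begin{proposition}\label{prop:data}
Fix $d,k\geq2$, let $\kappa$ be as above and set $\lambda=\lceil n^{\kappa/4}\rceil$. From $\varphi$ and an advice string, one can construct in time $2^{n/d+o(n)}$ a set of $N=2^{n/d+o(n)}$ points with $\O(n)$-bit integer coordinates and a number $h=2^{o(n)}$ such that
\begin{itemize}
\item[i)] if $\varphi$ is satisfiable, then for some advice $C^*=h$ and any $d$ points fitted by an optimal model have independent regression vectors;
\item[ii)] if $\varphi$ is unsatisfiable, then $C^*\leq d\,2^{-\lambda}h$ for every advice.
\end{itemize}
\end{proposition}

\begin{proof}
Set $\beta=\lceil n^{\kappa/2}\rceil$, $R=2^{\beta+\lambda}$ and $m=\lceil n/(d\beta)\rceil$. Split the assignment, padded with zeros, into $dm$ chunks of $\beta$ bits. Give each chunk its own prime $\pi\in(R,2R)$ and a coordinate $j(\pi)\in[d]$, with $m$ chunks per coordinate. Below, $\pi$ always denotes one of these primes. Let $W=(2R)^m=2^{n/d+o(n)}$.

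Number the seeds $0,\dots,\Gamma-1$, set $h=\Gamma R$ and take a prime $\Lambda\in(2h,4h)$. For a seed $\rho$, let $P_\rho$ be the product of the primes whose chunks meet $\Omega_\rho$. Then $\log_2P_\rho\leq n^{1-\kappa}(\beta+\lambda+1)=o(n)$. The Chinese remainder theorem gives an integer vector $\g g_\rho\in[0,\Lambda P_\rho)^d$ with
\[
\g g_\rho\equiv\g0\pmod\Lambda,\qquad\g g_\rho\equiv\g e_{j(\pi)}\pmod\pi\quad\text{for all }\pi\mid P_\rho .
\]
We attach $R$ regression vectors to the seed $\rho$:
\begin{equation}\label{eq:regressors}
\g x_\theta=\g g_\rho+P_\rho\,[\theta,\theta^2,\dots,\theta^d]^T,\qquad\rho R<\theta\leq(\rho+1)R .
\end{equation}
Their entries are positive and bounded by an integer $X=2^{o(n)}$. Modulo $\Lambda$, the $h$ vectors $\g x_\theta$ are nonzero multiples of distinct Vandermonde vectors, so any $d$ of them are linearly independent.

Now consider every $\theta\in[h]$, with its seed $\rho$, and every integer $y\in[0,dXW]$. We include $(\g x_\theta,y)$ in the data set if
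\begin{itemize}
\item $y\bmod\pi<2^\beta$ for all $\pi\mid P_\rho$, and
\item the verifier accepts with the seed $\rho$ when the chunk of each $\pi\mid P_\rho$ is given by the binary digits of $y\bmod\pi$.
\end{itemize}
Otherwise we include the point $(\g0,1)$, which no model fits. The bounds on $N$ and on the time follow. A model fits at most one point for each $\theta$, so $C^*\leq h$.

\emph{Part i).} Take a satisfying assignment and its advice. Choose integers $w_j\in[0,W)$ such that $w_{j(\pi)}\bmod\pi$ is the value of the chunk of $\pi$, for every $\pi$. Then $y=\g w^T\g x_\theta$ lies in $[0,dXW]$ and is congruent to $w_{j(\pi)}$ modulo each $\pi\mid P_\rho$. Thus $\g w$ fits one point for every $\theta$.

\emph{Part ii).} Since $h\geq2^\lambda$, we need only consider models $\g w$ that fit at least $d$ points. These models are rational.

Suppose first that no $\pi$ divides a denominator of $\g w$. Define a string $\g z$ by giving the chunk of $\pi$ the value $w_{j(\pi)}\bmod\pi$ if this residue is below $2^\beta$, and the value $0$ otherwise. If $\g w$ fits $(\g x_\theta,y)$, then $y\equiv w_{j(\pi)}$ modulo each $\pi\mid P_\rho$, so the verifier accepts $\g z$ with the seed $\rho$. Hence $C(\g w)\leq\exp(-n^\kappa)h\leq2^{-\lambda}h$.

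Suppose now that some $\pi$ divides a denominator, and let $\pi^e$ be the largest power of it that does. Then $\g v=\pi^e\g w$ is well defined and nonzero modulo $\pi$, and $f(\theta)=\sum_{j=1}^dv_j\theta^j$ is a nonconstant polynomial modulo $\pi$. Fix a seed $\rho$ and, if there is one, a fitted point $(\g x_{\theta'},y')$ attached to it. By~\eqref{eq:regressors}, every fitted point $(\g x_\theta,y)$ attached to $\rho$ satisfies
\[
P_\rho\,\big(f(\theta)-f(\theta')\big)=\pi^e(y-y').
\]
If $\pi\nmid P_\rho$, this determines $f(\theta)$ modulo $\pi$. If $\pi\mid P_\rho$, we divide by $\pi$. As $P_\rho$ is squarefree, $f(\theta)\bmod\pi$ is then determined by $y\bmod\pi$, which takes at most $2^\beta$ values. The $R$ values of $\theta$ attached to $\rho$ are distinct modulo $\pi$, and $f$ takes each residue at most $d$ times. Hence $\g w$ fits at most $d\,2^\beta=d\,2^{-\lambda}R$ points per seed.
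\end{proof}

\begin{theorem}\label{thm:approx}
Assume SETH. For every $d\geq2$ and $\gamma\in(0,1)$, there is a $c>0$ such that no algorithm solves Problem~\ref{pb:approx} with ratio $F=\exp((\log N)^c)$ in time $\O(N^{d-\gamma})$, even if it only has to succeed under Assumption~\ref{ass:clean}. In particular, no constant ratio can be achieved in time $\O(N+\alpha^{-(d-\gamma)})$.
\end{theorem}
\begin{proof}
Take the $k$ given by SETH for $\delta=\gamma/(2d)$ and set $c=\kappa/5$. Suppose that such an algorithm exists. Given $\varphi$, build the data set of Proposition~\ref{prop:data} for each of the $2^{o(n)}$ advice strings and choose $\epsilon$ as in Lemma~\ref{lem:threshold}. Run the algorithm on each data set, stopping it at its time bound. Declare $\varphi$ satisfiable if some returned model has a score above $d\,2^{-\lambda}h$.

This never happens if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, one data set satisfies Assumption~\ref{ass:clean} with $S^*=h$. On it, with probability at least $2/3$, the returned score is at least $h\exp(-n^{\kappa/5})>d\,2^{-\lambda}h$. The total time is $2^{(1-\gamma/d)n+o(n)}$, which contradicts SETH. The last claim follows since $\alpha\geq1/N$ under Assumption~\ref{ass:clean}.
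\end{proof}

As an example, take $d=2$, discard the points $(\g0,1)$ and divide every other point by its first coordinate. The models become the nonvertical lines of the plane. Thus, under SETH, finding such a line through $1\%$ of the maximum possible number of points takes time $N^{2-o(1)}$.

\section{Detecting a single extra inlier}
\label{sec:detect}

The reduction above spends one inlier per test. In Problem~\ref{pb:detect}, $d$ inliers are needed to select a model, and a single one is left to test the whole formula. We therefore let the first $d$ equations carry out the computation. They do so on integers into which many Boolean values are packed.

\subsection{Packing Boolean vectors into integers}

A \emph{$(q,V)$-expression} over $\{0,1\}^M$ is a formal sum of at most $V$ products, each having between $1$ and $q$ factors from $\{0,1\}^M$. It \emph{vanishes} if its entrywise evaluation in $\Z^M$ is zero. Its \emph{image} under a map $E$ from $\{0,1\}^M$ to a commutative ring is obtained by replacing each factor $\g f$ by $E(\g f)$.

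We use two classical results. First, there are a prime $\pi_0$ and a constant $\varrho$ such that, for every power of two $m\geq2$, there is a number field of degree $m$ in which $\pi_0$ splits completely and whose discriminant is at most $\varrho^m$ in absolute value. These fields come from an infinite unramified $2$-tower with prescribed splitting \citep{Golod64,Tsfasman02}. Second, the covering radius of an $m$-dimensional lattice times the length of a shortest nonzero dual vector is at most $m/2$ \citep{Banaszczyk93}.

\begin{lemma}\label{lem:pack}
There is an absolute constant $c_0$ with the following property. For fixed $q,V$ and large $M$, there are an odd integer $P\leq(2qV)^{c_0q^2M}$, a map $E:\{0,1\}^M\to\Z/P\Z$ and a set $\mathcal T\subseteq\Z/P\Z$ such that a $(q,V)$-expression vanishes if and only if its image lies in $\mathcal T$. After a preprocessing in time $2^{o(M)}$, both $E$ and membership in $\mathcal T$ are computable in polynomial time.
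\end{lemma}
\begin{proof}
Let $m$ be the largest power of two not exceeding $\frac12\log_2M$. We first treat vectors of length $m$.

Let $\mathfrak o$ be the ring of integers of the field of degree $m$ above. It is a lattice for the norm $\|\xi\|^2=\sum_\sigma|\sigma\xi|^2$, where $\sigma$ ranges over the $m$ complex embeddings. Its dual is the conjugate of the codifferent, whose nonzero elements have algebraic norm at least $\varrho^{-m}$ in absolute value. By the AM--GM inequality, they have length at least $\sqrt m/\varrho$. The covering radius of $\mathfrak o$ is therefore at most $\sqrt m\,\varrho/2$.

Let $r$ be a power of $\pi_0$ with $V<r\leq\pi_0V$. Complete splitting gives a ring isomorphism $\mathfrak o/r\mathfrak o\cong(\Z/r\Z)^m$. Hence each $\g f\in\{0,1\}^m$ has a representative $\xi(\g f)\in\mathfrak o$ with $\|\xi(\g f)\|\leq r\sqrt m\,\varrho/2$.

Take a vanishing and a nonvanishing expression, and let $\zeta$ be the difference of their images under $\xi$. Their entrywise values lie in $[0,V]$, so $\zeta\neq0$. Let $\mu_\sigma$ be the maximum of $1$ and of $|\sigma\xi(\g f)|$ over the at most $2qV$ factors involved. Then $|\sigma\zeta|\leq2V\mu_\sigma^q$ and $\frac1m\sum_\sigma\mu_\sigma^2\leq2qVr^2\varrho^2$. By AM--GM again,
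\[
|\mathrm{Norm}(\zeta)|\leq(2V)^m(2qVr^2\varrho^2)^{qm/2}.
\]
Let $P_0=\pi_0^e$ be the least power of $\pi_0$ above this bound, and let $\mathfrak p$ be a prime ideal above $\pi_0$. Then $\zeta\notin\mathfrak p^e$ and $\mathfrak o/\mathfrak p^e\cong\Z/P_0\Z$. Reducing $\xi$ modulo $\mathfrak p^e$ thus gives a map
\[
E_0:\{0,1\}^m\to\{0,\dots,P_0-1\}
\]
under which vanishing and nonvanishing expressions have different images modulo $P_0$, and hence different images in $\Z$. Here $P_0\leq(2qV)^{c_1qm}$ for an absolute constant $c_1$.

The field is only needed to show that such a map exists. There are $P_0^{2^m}=2^{o(M)}$ candidate maps and polynomially many expressions over $\{0,1\}^m$. Exhaustive search therefore finds a map $E_0$ that separates the images in $\Z$, together with the set $\mathcal T_0$ of images of vanishing expressions.

Finally, split the $M$ coordinates into $\lceil M/m\rceil$ groups of size $m$, padding with zeros. Give each group its own prime in $(P_1,2P_1)$, where $P_1=\max(VP_0^q,M^2)$, and let $P$ be the product of these primes. Modulo the prime of a group, define $E(\g f)$ as the value of $E_0$ on the restriction of $\g f$ to that group. Images under $E_0$ are smaller than $P_1$, so they can be read from the residues. We take for $\mathcal T$ the set of elements whose residues all lie in $\mathcal T_0$. The bound on $P$ follows from $M^2\leq2^{8m}$.
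\end{proof}

\subsection{Evaluating a formula with $d+1$ equations}

\begin{proposition}\label{prop:detect}
Fix $k$ and $\Delta$, and set $t=k\Delta$. There is a constant $c_2$, depending only on $k$ and $\Delta$, such that the following holds for every fixed $d>t$. Let $\varphi$ be a $k$-CNF formula with at most $\Delta$ occurrences per variable and set $b=\lceil n/(d-t)\rceil$. In time $2^{c_2b\log d}$, one can construct a list of data sets, each with $N=d\,2^b+1$ points and $\O(b)$-bit integer coordinates, such that $\varphi$ is satisfiable if and only if one of them has $C^*\geq d+1$.
\end{proposition}

\begin{proof}
\emph{The formula as an expression.} Greedily give each variable a level in $[t]$, so that the variables of a clause have distinct levels. Split each level into blocks of at most $b$ variables. This gives at most $n/b+t\leq d$ blocks. After adding dummy variables, there are exactly $d$ blocks of size $b$, which we number by $[d]$. Add two nodes $0$ and $\infty$, of levels $0$ and $t+1$, and write $v\prec u$ if $v$ has a smaller level than $u$. Call $(u,v)$ an \emph{arc} if $v\prec u$ and $(u,v)\neq(\infty,0)$. Each clause defines a path from $0$ to $\infty$ through its blocks, in increasing order of level.

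A clause shares a block with fewer than $M=k\Delta b$ other clauses. We can thus give each clause a slot in $[M]$, so that clauses in the same slot share no block. For an arc $(u,v)$, let $\g c_{uv}\in\{0,1\}^M$ mark the slots of the clauses whose path steps from $v$ to $u$. For an assignment $a$ of block $u$, let $\g f_u(a)$ mark the slots of the clauses that have a literal in $u$ falsified by $a$. Given assignments $a_1,\dots,a_d$ of all the blocks, consider
\begin{equation}\label{eq:chains}
\sum_{j=1}^t\ \sum_{u_1\prec\dots\prec u_j}\g c_{u_10}\,\g f_{u_1}(a_{u_1})\,\g c_{u_2u_1}\cdots\g f_{u_j}(a_{u_j})\,\g c_{\infty u_j},
\end{equation}
where the $u_i$ are blocks. In each slot, this counts the violated clauses of that slot. So~\eqref{eq:chains} vanishes exactly when $\varphi$ is satisfied. It is a $(2t+1,(d+1)^t)$-expression. Let $P$, $E$ and $\mathcal T$ be given by Lemma~\ref{lem:pack}. Then $\log P\leq c_3b\log d$, where $c_3$ depends only on $k$ and $\Delta$.

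\emph{The data sets.} Number the arcs by $\iota(u,v)\in\{0,\dots,I-1\}$ and let $\Lambda=2^{2^I}$, which is bounded in terms of $d$. Choose integers $g_{uv}\in[0,P\Lambda)$ and $\theta_u(a)\in[0,P\Lambda2^b)$ with
\begin{align*}
g_{uv}&\equiv E(\g c_{uv})\pmod P,&g_{uv}&\equiv2^{2^{\iota(u,v)}}\pmod\Lambda,\\
\theta_u(a)&\equiv E(\g f_u(a))\pmod P,&\theta_u(a)&\equiv0\pmod\Lambda,
\end{align*}
and such that the $2^b$ numbers $\theta_u(a)$ of each block are distinct. Set $g_{uv}=0$ when $(u,v)$ is not an arc. With the convention $w_0=1$, define the affine functions $\xi_u(\g w)=\sum_{v\prec u}g_{uv}w_v$. A data point is a linear equation in $\g w$. For an integer $T$, we take the equations
\begin{align}
w_u&=\theta_u(a)\,\xi_u(\g w)-P\,\theta_u(a)^2,\qquad u\in[d],\ a\in\{0,1\}^b,\label{eq:block}\\
\xi_\infty(\g w)&=T.\label{eq:final}
\end{align}

An assignment selects one equation~\eqref{eq:block} per block. These equations determine an integer vector $\g w$, level by level, whose entries are multiples of $\Lambda$. Expanding the recursion shows that $\xi_\infty(\g w)$ is congruent modulo $P$ to the image of~\eqref{eq:chains}. An induction on the level also gives
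\[
|\xi_\infty(\g w)|\leq T_{\max}=\big((d+2)(P\Lambda2^b)^3\big)^{t+1}.
\]
We output one data set for each multiple $T$ of $\Lambda$ with $|T|\leq T_{\max}$ and $T\bmod P\in\mathcal T$. For large $n$, this respects the stated time bound.

If $\varphi$ is satisfiable, one of these data sets has $C^*\geq d+1$. Conversely, a model that satisfies~\eqref{eq:final} and one equation in every block gives a satisfying assignment. It remains to show that there is no other way to satisfy $d+1$ equations.

\emph{Excluding other models.} Let $\g w\in\R^d$ satisfy at least $d+1$ equations. Since~\eqref{eq:block} is quadratic in $\theta_u(a)$, it satisfies at most two in each block. Let $\mathcal V$ consist of the node $0$ and the blocks in which it satisfies none. Let $\mathcal U$ consist of the blocks in which it satisfies two, together with $\infty$ if~\eqref{eq:final} holds. Counting the equations gives $|\mathcal U|\geq|\mathcal V|$.

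By induction on the level, for each block $u\notin\mathcal V$, \eqref{eq:block} expresses $w_u$ as a combination of the $w_v$ with $v\in\mathcal V$ and $v\prec u$, with integer coefficients divisible by $\Lambda$. For $u\in\mathcal U$, the number $\xi_u(\g w)$ is a multiple of $\Lambda$: it equals $P(\theta+\theta')$ for a block with roots $\theta,\theta'$, and $T$ for $u=\infty$. Since $w_0=1$, each $u\in\mathcal U$ therefore yields a relation
\begin{equation}\label{eq:relation}
\sum_{v\in\mathcal V}A_{uv}w_v=0,
\end{equation}
where the $A_{uv}$ are integers, $A_{uv}\equiv g_{uv}\pmod\Lambda$, and $A_{uv}=0$ unless $v\prec u$.

List $\mathcal U$ as $u_1,u_2,\dots$ and $\mathcal V$ as $v_1=0,v_2,\dots$, by nondecreasing level. Let $n_i=|\{v\in\mathcal V:v\prec u_i\}|$. This sequence is nondecreasing and lies between $1$ and $|\mathcal U|$. So there is a least $j$ with $n_j\leq j$, and it satisfies $n_j=j$ and $n_i\geq i$ for all $i\leq j$. By~\eqref{eq:relation}, the matrix $(A_{u_iv_l})_{i,l\leq j}$ annihilates the nonzero vector $(w_{v_l})_{l\leq j}$. Hence $\det(g_{u_iv_l})_{i,l\leq j}$ is divisible by $\Lambda$.

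In this determinant, replace each $g_{uv}$ on an arc by $2^{2^{\iota(u,v)}}$. The nonzero terms of its expansion are then, up to sign, distinct powers of two smaller than $\Lambda$. Their sum can be divisible by $\Lambda$ only if there are none. In particular, some diagonal position $(u_i,v_i)$ is not an arc. As $v_i\prec u_i$, this position is $(\infty,0)$, so $i=1$ and $u_1=\infty$. Therefore $\mathcal U=\{\infty\}$ and $\mathcal V=\{0\}$, as required.
\end{proof}

\begin{theorem}\label{thm:detect}
Assume SETH. For every $\gamma\in(0,1)$, there is a $d_0$ such that, for every fixed $d\geq d_0$, no algorithm solves Problem~\ref{pb:detect} in time $\O(N^{(1-\gamma)d})$.
\end{theorem}
\begin{proof}
Take the $k$ and $\Delta$ given by SETH for $\delta=\gamma/2$. Run the supposed algorithm on every data set of Proposition~\ref{prop:detect}, taking the majority of $\O(n)$ repetitions on each. Up to polynomial factors, this decides satisfiability in time
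\[
2^{\,n\,((1-\gamma)d+c_2\log d)/(d-t)}.
\]
Since $c_2$ and $t$ do not depend on $d$, the exponent is below $(1-2\gamma/3)n$ for all large $d$.
\end{proof}

In geometric terms, Theorem~\ref{thm:detect} bounds the time needed to decide whether $d+1$ of $N$ affine hyperplanes of $\R^d$ have a common point. The arrangement of the hyperplanes answers this in time $\O(N^d)$ \citep{Edelsbrunner86}.

\section{Subspace estimation}
\label{sec:subspace}

A regression model is a $d$-dimensional subspace of $\R^{d+1}$. However, the data sets above also have many points on vertical subspaces, which are not regression models. A perturbation removes these.

\begin{lemma}\label{lem:subspace}
From $N$ regression points with $\O(\log N)$-bit integer coordinates, one can compute in near-linear time $N$ points of $\R^{d+1}$ and a threshold $\epsilon$ such that, with probability at least $9/10$, the best score of a $d$-dimensional subspace lies between $C^*-1/2$ and $\max(d,C^*)$.
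\end{lemma}
\begin{proof}
Draw independent uniform vectors $\g\mu_i\in[10dN^{d+1}]^d$. Let $B=N^{\O(1)}$ be a large enough integer and set
\[
\tau=B^{-6},\qquad\tilde{\g x}_i=\g x_i+\tau\g\mu_i,\qquad\g z_i=(\tilde{\g x}_i,\ \tau^{d+1}y_i),\qquad\epsilon=\tau^{d+1}B^{-3}.
\]
By Cramer's rule, $C^*$ is attained by a model $\g w$ with entries bounded by $N^{\O(1)}$. The points that it fits are within distance $\tau^{d+2}B=\epsilon B^{-2}$ of the subspace with normal $(-\tau^{d+1}\g w,1)$. This gives the lower bound.

For the upper bound, take a set $J$ of $d+1$ points that no model fits simultaneously, and let $r$ be the rank of their regression vectors. Let $\g\lambda$ be the vector of signed $d\times d$ minors of $(\tilde{\g x}_i)_{i\in J}$, so that $\sum_J\lambda_i\tilde{\g x}_i=\g0$. After a change of basis, $d-r$ coordinates of all the $\g x_i$, $i\in J$, are zero. Hence each $\lambda_i$, as a polynomial in $\tau$, is divisible by $\tau^{d-r}$.

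Up to sign, $\sum_J\lambda_iy_i$ is the determinant of the vectors $(\tilde{\g x}_i,y_i)$. The vectors $(\g x_i,y_i)$ have rank $r+1$, so the coefficient of $\tau^{d-r}$ in this determinant is a nonzero integer polynomial of degree at most $d$ in the $\g\mu_i$. By the Schwartz--Zippel lemma and a union bound, with probability at least $9/10$ its value is nonzero for all such $J$. In that case,
\[
\|\g\lambda\|_1\leq B\tau^{d-r},\qquad\Big|\sum_{i\in J}\lambda_iy_i\Big|\geq\tau^{d-r}/2 .
\]

Suppose that a unit vector $(\g v,v_0)$ satisfies $|\tilde{\g x}_i^T\g v+\tau^{d+1}y_iv_0|\leq\epsilon$ on $J$. Combining these inequalities with $\g\lambda$ gives $|v_0|\leq2B^{-2}$, so $\|\g v\|\geq1/2$. On the other hand, $|\tilde{\g x}_i^T\g v|\leq\tau^{d+1}(1+|y_i|)$, and some minor satisfies $|\lambda_i|\geq\tau^d/(2\sum_J|y_l|)$. Cramer's rule then gives $\|\g v\|\leq B\tau$, a contradiction.

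So if more than $d$ points are within $\epsilon$ of a subspace, any $d+1$ of their equations are consistent. All their equations are then consistent, and there are at most $C^*$ such points.
\end{proof}

\begin{theorem}\label{thm:subspace}
Assume SETH, let $\gamma\in(0,1)$ and consider subspace estimation in any fixed ambient dimension larger than $d_s$.
\begin{itemize}
\item[i)] For every $d_s\geq2$, there is a $c>0$ such that the best score cannot be approximated within a factor $\exp((\log N)^c)$ in time $\O(N^{d_s-\gamma})$.
\item[ii)] For every large enough $d_s$, one cannot decide in time $\O(N^{(1-\gamma)d_s})$ whether the best score exceeds $d_s$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:subspace} with $d=d_s$ to the data sets of Propositions~\ref{prop:data} and~\ref{prop:detect}. The scores to be distinguished are at least $h-1/2$ against at most $d\,2^{-\lambda}h$ in the first case, and at least $d+1/2$ against at most $d$ in the second. The proofs of Theorems~\ref{thm:approx} and~\ref{thm:detect} apply, with a majority vote over $\O(n)$ independent perturbations and runs for each data set. Adding zero coordinates does not change the best score, since projecting a subspace onto $\R^{d+1}$ does not increase its distance to any data point.
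\end{proof}

\section{Random sampling}
\label{sec:random}

For completeness, we show that the exponent of Theorem~\ref{thm:approx} is attained without Assumption~\ref{ass:clean}, that is, with arbitrary noise. The method is the standard one of solving the problem exactly on a random subsample \citep[see, e.g.,][]{Aronov08}. Like RANSAC, it takes a lower bound on the inlier fraction as an input.

\begin{proposition}\label{prop:upper}
Fix $d\geq2$ and $\eta\in(0,1)$. Given $0<\alpha_0\leq\alpha$, one can find a model with $S(\g w)\geq(1-\eta)S^*$ in time $\O\big(N+(\alpha_0^{-1}\log(2/\alpha_0))^d\big)$.
\end{proposition}
\begin{proof}
Draw $i$ uniformly in $[N]$. Let $\omega=\epsilon$ if $p=0$, and otherwise let $\omega=\epsilon u^{1/p}$ with $u$ uniform in $[0,1]$. A model $\g w$ lies in the random slab $\{\g w:|y_i-\g w^T\g x_i|\leq\omega\}$ with probability exactly $S(\g w)/N$.

As subsets of the space of triples $(\g x,y,\omega)$, these events are intersections of two halfspaces, so they have bounded VC dimension. By the relative approximation theorem \citep{Li01,HarPeled11}, with probability at least $2/3$, a sample of $m=\O(\alpha_0^{-1}\log(2/\alpha_0))$ slabs estimates all their probabilities within $\frac\eta4\max(\alpha_0,S(\g w)/N)\leq\eta\alpha/4$. Rounding $\omega/\epsilon$ to $\O(\log(2/\alpha_0))$ bits keeps the error below $\eta\alpha/2$. A model contained in the largest number of sampled slabs then has a score of at least $(1-\eta)S^*$. It is found in time $\O(m^d)$ by traversing the arrangement of the $2m$ boundary hyperplanes \citep{Edelsbrunner86}.
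\end{proof}

\section{Conclusions}
\label{sec:conclusion}

Under SETH, the exponent of $1/\alpha$ for constant-factor approximate robust regression is exactly $d$ in every fixed dimension $d\geq2$. Neither noiseless inliers in general position nor a very poor approximation ratio lowers it. Methods with a smaller exponent must therefore rely on something else, such as assumptions on the outliers. For large $d$, almost the same cost is already incurred in deciding whether any model improves on interpolation.

Several questions remain. The hard instances of Theorem~\ref{thm:approx} have $\alpha=N^{-1+o(1)}$, so they do not determine the best base of the exponential for a fixed $\alpha$ and a growing $d$. Theorem~\ref{thm:detect} is asymptotic in $d$ and allows dependent regression vectors, so it does not settle the complexity of testing general position. Finally, for subspace estimation we have only proved lower bounds.

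\end{document}
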